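\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\minimize}{minimize}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{A short proof of the active-set complexity\\ of proximal gradient\\[1ex]
\large What does a wrong coordinate cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a strongly convex problem with a separable regularizer and a nondegenerate solution, the proximal gradient method finds the optimal sparsity pattern after finitely many steps. Nutini, Schmidt and Hare bounded the number of steps by combining a linear convergence theorem with a separate identification argument. We obtain convergence and identification together from one scalar inequality. Its only input, the contraction factor of a gradient step, follows from comparing the values of an even function at two opposite points. The proof is self-contained, covers every constant step-size in $(0,2/L)$, and removes the constants $2$ and $3$ from the original bounds.
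\end{abstract}

\section{Motivation}\label{sec:motivation}

This note concerns problems of the form
\begin{equation}\label{eq:problem}
  \minimize_{x\in\R^n}\quad f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i),
\end{equation}
in which $f$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and each $g_i:\R\to\R\cup\{\infty\}$ is proper, convex and lower semi-continuous. The examples to keep in mind are $\ell_1$-regularization, $g_i(t)=\lambda|t|$, and non-negativity constraints, for which $g_i$ is the indicator function of $[0,\infty)$. With step-size $\alpha>0$, the proximal gradient (PG) method generates
\[
  x^{k}=\prox_{\alpha g}\big(x^{k-1}-\alpha\nabla f(x^{k-1})\big),\qquad
  \prox_{\alpha g}(z)=\argmin_{y}\ \tfrac12\norm{y-z}^2+\alpha g(y).
\]
In both examples, under a nondegeneracy condition, the iterates eventually have the same zeros as the solution $x^*$. From then on those variables can be discarded and a faster solver applied to the rest.

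Finite identification goes back to Bertsekas~\cite{bertsekas}, and has been extended to far more general constraints and regularizers~\cite{burke,harelewis}. Nutini, Schmidt and Hare~\cite{nsh} named the number of iterations it requires the \emph{active-set complexity}. For~\eqref{eq:problem} they obtained the bounds
\begin{equation}\label{eq:old}
  \kappa\log\frac{2LR}{\delta}\quad(\alpha=1/L),
  \qquad
  \frac{\log\big(3R/(\alpha\delta)\big)}{\log(1/Q)}\quad(0<\alpha<2/L,\ \mu<L).
\end{equation}
Here $\delta$ is the nondegeneracy margin defined in Section~\ref{sec:notation}, and
\[
  \kappa=L/\mu,\qquad R=\norm{x^0-x^*},\qquad
  Q=Q(\alpha)=\max\{|1-\alpha L|,\,|1-\alpha\mu|\}.
\]
Their proof has two stages. The first establishes $\norm{x^k-x^*}\le Q^kR$, using non-expansiveness of the proximal operator and a strengthened co-coercivity inequality~\cite[Thm.~2.1.12]{nesterov}. The second estimates the errors in the iterate and in the gradient separately, to find a ball around $x^*$ from which one step identifies the active-set. The later frameworks of Sun et al.~\cite{sun} and of Iutzeler and Malick~\cite[Remark~4]{iutzeler} streamline and generalize the second stage, but take the convergence rate as given.

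Our proof has a single stage. We show that a proximal step never increases the error in a coordinate, and reduces it by at least $\alpha\delta$ in any active coordinate that it leaves wrong. This one statement gives both the rate and the identification time. We need no co-coercivity, no prior result on proximal operators or on convergence, and no second derivatives, and all step-sizes are treated at once.

The ingredients have close precedents. The scalar inequality extends to arbitrary $g_i$ a property of soft-thresholding used by Hale, Yin and Zhang~\cite{hale}. Squared versions of it, derived from firm non-expansiveness, underlie the bounds of order $1/\delta^2$ of Liang et al.~\cite[Prop.~3.6]{liang} and Garrigos et al.~\cite[Thm.~3.9]{garrigos}, which do not assume strong convexity. The contraction factor $Q$ is classical; see~\cite{taylor} for references. Our proof of it is a symmetrized form of the four-inequality argument of Wachsmuth and Wachsmuth~\cite[Lemma~2.1]{wachsmuth} (see also~\cite{berger}). What we add is the arrangement, which makes the complete argument fit in two short proofs and improves the constants in~\eqref{eq:old}.

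\section{Notation and assumptions}\label{sec:notation}

The assumptions on $f$ enter the proof through the bounds
\begin{equation}\label{eq:taylor}
  \frac{\mu}{2}\norm{z-x}^2\ \le\ f(z)-f(x)-\ip{\nabla f(x)}{z-x}\ \le\ \frac{L}{2}\norm{z-x}^2,
  \qquad x,z\in\R^n .
\end{equation}
The left one defines strong convexity, with $\mu>0$. The right one holds because the middle term equals $\int_0^1\ip{\nabla f(x+t(z-x))-\nabla f(x)}{z-x}\,dt$. In particular $\mu\le L$, so $Q<1$ whenever $0<\alpha<2/L$.

Write $T(x)=x-\alpha\nabla f(x)$ for the gradient step. The first-order optimality conditions for the unique solution $x^*$, and for the minimization that defines $x^k$, read
\[
  v^*:=-\nabla f(x^*)\in\partial g(x^*),\qquad
  v^k:=\big(T(x^{k-1})-x^k\big)/\alpha\in\partial g(x^k).
\]
Since $T(x^*)=x^*+\alpha v^*$ and $T(x^{k-1})=x^k+\alpha v^k$, we have
\begin{equation}\label{eq:identity}
  T(x^{k-1})-T(x^*)=(x^k-x^*)+\alpha(v^k-v^*).
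\end{equation}

By separability, $v_i^k\in\partial g_i(x_i^k)$ and $v_i^*\in\partial g_i(x_i^*)$. Adding two subgradient inequalities shows that subgradients are ordered:
\begin{equation}\label{eq:order}
  s<t,\quad p\in\partial g_i(s),\quad q\in\partial g_i(t)\quad\Longrightarrow\quad p\le q.
\end{equation}
Let $l_i=\inf\partial g_i(x_i^*)$ and $u_i=\sup\partial g_i(x_i^*)$, which may be infinite, and define the margin of coordinate $i$ by
\[
  \delta_i=\min\{v_i^*-l_i,\ u_i-v_i^*\}\in[0,\infty].
\]

\begin{definition}
The \emph{active-set} is $\mathcal Z=\{i: l_i<u_i\}$, the set of coordinates at which $\partial g_i(x_i^*)$ has more than one element. An iterate $x^k$ \emph{identifies} it if $x_i^k=x_i^*$ for every $i\in\mathcal Z$.
\end{definition}

\begin{assumption}[Nondegeneracy]\label{as:nd}
We have $l_i<v_i^*<u_i$ for every $i\in\mathcal Z$. Equivalently, $\delta:=\min_{i\in\mathcal Z}\delta_i$ is positive.
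\end{assumption}

The set $\mathcal Z$, the assumption and the constant $\delta$ are those of~\cite{nsh}. If $\mathcal Z$ is empty we put $\delta=\infty$.

\section{Finite-time active-set identification}\label{sec:identification}

We begin with the contraction factor of the gradient step. The idea is that $T(x)-T(y)$ is itself the gradient of an even function.

\begin{lemma}\label{lem:contraction}
For every $\alpha>0$ and all $x,y\in\R^n$, we have $\norm{T(x)-T(y)}\le Q\norm{x-y}$.
\end{lemma}

\begin{proof}
Write $x=m+a$ and $y=m-a$, and let $r=T(x)-T(y)$. We may assume that $r\ne0$, so that $a\neq0$. The function
\[
  \phi(w)=\norm{w}^2-\alpha f(m+w)-\alpha f(m-w)
\]
is even, and $\nabla\phi(a)=r$. Applying~\eqref{eq:taylor} at $x$ and at $y$ shows that $\phi(w)-\phi(a)-\ip{r}{w-a}$ lies between $(1-\alpha L)\norm{w-a}^2$ and $(1-\alpha\mu)\norm{w-a}^2$. It is therefore at most $Q\norm{w-a}^2$ in absolute value. Using this at $w$ and at $-w$ gives
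\[
  0=\phi(w)-\phi(-w)\ \ge\ 2\ip{r}{w}-Q\norm{w-a}^2-Q\norm{w+a}^2,
\]
that is, $\ip{r}{w}\le Q(\norm{w}^2+\norm{a}^2)$. Taking $w=\norm{a}\,r/\norm{r}$ yields $\norm{r}\le2Q\norm{a}=Q\norm{x-y}$.
\end{proof}

We now read~\eqref{eq:identity} one coordinate at a time. The two terms on its right never cancel, and the second has size at least $\alpha\delta_i$ whenever the first is non-zero.

\begin{theorem}\label{thm:main}
Apply the PG method to~\eqref{eq:problem} with any constant step-size $\alpha>0$. For every $k\ge1$ we have $\norm{x^k-x^*}\le Q^kR$, and every coordinate with $x_i^k\ne x_i^*$ satisfies
\begin{equation}\label{eq:main}
  |x_i^k-x_i^*|+\alpha\delta_i\ \le\ Q^kR .
\end{equation}
\end{theorem}

\begin{proof}
Let $r=T(x^{k-1})-T(x^*)$. By~\eqref{eq:order}, if $x_i^k>x_i^*$ then $v_i^k\ge u_i\ge v_i^*+\delta_i$, and if $x_i^k<x_i^*$ then $v_i^k\le l_i\le v_i^*-\delta_i$. In either case~\eqref{eq:identity} gives
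\begin{equation}\label{eq:scalar}
  |x_i^k-x_i^*|+\alpha\delta_i\le|r_i|\qquad\text{whenever }x_i^k\ne x_i^*.
\end{equation}
In particular $|x_i^k-x_i^*|\le|r_i|$ for all $i$, so by Lemma~\ref{lem:contraction},
\[
  \norm{x^k-x^*}\le\norm{r}\le Q\norm{x^{k-1}-x^*}.
\]
By induction $\norm{x^k-x^*}\le\norm{r}\le Q^kR$, and~\eqref{eq:scalar} then gives~\eqref{eq:main}.
\end{proof}

\section{Active-set complexity}\label{sec:complexity}

A coordinate cannot be wrong once the right side of~\eqref{eq:main} has fallen to $\alpha\delta_i$. This gives the complexity bound.

\begin{corollary}\label{cor:complexity}
Apply the PG method to~\eqref{eq:problem} with a constant step-size $0<\alpha<2/L$, and let Assumption~\ref{as:nd} hold. Then $x^k$ identifies the active-set for every $k\ge1$ such that $Q^kR\le\alpha\delta$. In particular, it does so for every $k\geq 1$ with
\begin{equation}\label{eq:new}
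  k\ge\kappa\log\frac{LR}{\delta}\quad(\alpha=1/L),
  \qquad\text{or}\qquad
  k\ge\frac{\log\big(R/(\alpha\delta)\big)}{\log(1/Q)}\quad(Q>0).
\end{equation}
\end{corollary}

\begin{proof}
If $x_i^k\ne x_i^*$ for some $i\in\mathcal Z$, then~\eqref{eq:main} gives $\alpha\delta<Q^kR$. This proves the first claim. For~\eqref{eq:new}, take logarithms (with $\log 0=-\infty$), using $Q<1$ and $Q(1/L)=1-1/\kappa\le e^{-1/\kappa}$.
\end{proof}

Since $\mu<L$ implies $Q>0$, the corollary contains both bounds in~\eqref{eq:old}, with the constants $2$ and $3$ replaced by $1$. These bounds are Corollaries~1 and~2 of~\cite{nsh}. Iteration counts must be read as positive integers there too, since $x^0$ can be arbitrarily close to $x^*$ without identifying the active-set.

In the two examples of Section~\ref{sec:motivation}, $\mathcal Z$ is the set of zeros of $x^*$, and the margins are as follows.
\begin{enumerate}
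  \item For non-negativity constraints, $\delta_i=\nabla_if(x^*)$ for $i\in\mathcal Z$.
  \item For $\ell_1$-regularization, $\delta_i=\lambda-|\nabla_if(x^*)|$ for $i\in\mathcal Z$.
\end{enumerate}
Theorem~\ref{thm:main} does not use Assumption~\ref{as:nd}. Hence each coordinate with $\delta_i>0$ settles at $x_i^*$ as soon as $Q^kR\le\alpha\delta_i$, even if other coordinates are degenerate.

The theorem also controls the coordinates outside $\mathcal Z$. If $x_i^*$ is at distance at least $\Delta>0$ from every non-smooth or boundary point of $g_i$, then $x_i^k$ avoids all such points once $Q^kR<\Delta$. In the two examples we may take $\Delta=\min_{i\notin\mathcal Z}|x_i^*|$, and the whole sparsity pattern is correct once $Q^kR<\min\{\alpha\delta,\Delta\}$.

Little has been lost in the argument. A one-dimensional example in the Appendix shows that $\alpha\delta$ cannot be replaced by a larger multiple of itself in Corollary~\ref{cor:complexity}, and that the coefficient $1/\log(1/Q)$ in~\eqref{eq:new} cannot be reduced.

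\section{General step-sizes and regularizers}\label{sec:general}

The argument looks at one iteration at a time, so the step-size may vary. Moreover, separability is needed only for identification and not for the rate. The following statement records both points. For constant step-sizes its first part is Theorem~2 of~\cite{nsh}; see also~\cite[Thm.~3.1]{taylor}.

\begin{theorem}\label{thm:general}
Let $f$ be as in~\eqref{eq:problem}, and let $g$ be any proper, convex and lower semi-continuous function. Suppose that $x^k$ is computed with step-size $\alpha_k>0$, and put $\rho_k=Q(\alpha_1)\cdots Q(\alpha_k)$. Then $\norm{x^k-x^*}\le\rho_kR$ for every $k\ge1$. If $g$ is separable, then also $x_i^k=x_i^*$ whenever $\rho_kR\le\alpha_k\delta_i$.
\end{theorem}

The proof, which is in the Appendix, replaces the ordering~\eqref{eq:order} by its vector form.

\section*{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
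Define $T$, $v^k$ and $r=T(x^{k-1})-T(x^*)$ with $\alpha=\alpha_k$. Neither~\eqref{eq:identity} nor Lemma~\ref{lem:contraction} uses separability. Adding the subgradient inequalities for $g$ at $x^k$ and $x^*$ gives $\ip{v^k-v^*}{x^k-x^*}\ge0$. Squaring~\eqref{eq:identity} and applying the lemma therefore yields
\[
  \norm{x^k-x^*}\le\norm{r}\le Q(\alpha_k)\norm{x^{k-1}-x^*},
\]
and by induction $\norm{x^k-x^*}\le\norm{r}\le\rho_kR$. If $g$ is separable and $x_i^k\ne x_i^*$, then~\eqref{eq:scalar} gives $\alpha_k\delta_i<|r_i|\le\rho_kR$.
\end{proof}

\noindent\emph{Example for Section~\ref{sec:complexity}.}
Suppose that $0<Q<1$, and choose $c\in\{\mu,L\}$ with $|1-\alpha c|=Q$. Take $n=1$, $f(x)=cx^2/2$ and $g(x)=\delta|x|$. Then $x^*=0$, the margin is $\delta$, and $|x^k|=\max\{Q|x^{k-1}|-\alpha\delta,\,0\}$. Thus $x^1=0$ if and only if $QR\le\alpha\delta$, so the threshold in Corollary~\ref{cor:complexity} is attained at $k=1$. Solving the recursion gives
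\[
  |x^k|=\max\Big\{Q^kR-\alpha\delta\,\frac{1-Q^k}{1-Q},\ 0\Big\},
\]
which vanishes exactly when
\[
  k\ge\frac{\log\big(1+(1-Q)R/(\alpha\delta)\big)}{\log(1/Q)}.
\]
For fixed $\alpha$, $\mu$ and $L$, this differs from the second bound in~\eqref{eq:new} by a bounded amount as $R/\delta\to\infty$.

\end{document}
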